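# Critical exponents of step-size rules for Lie bracket-based extremum seeking with non-isolated minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine which nonincreasing gains γ make a smooth periodic Lie bracket extremum seeking system in n ≥ 2 variables locally stable and convergent to a single minimizer for all smooth costs with the Polyak–Łojasiewicz property. The minimizers need not be isolated. Each such system has a finite integer exponent p ≥ 3 for which the exact condition is ∫γ² = ∞, ∫γᵖ < ∞. For sinusoidal inputs with a common pair of generating functions, p = 3 if some frequency is a sum of two frequencies. Otherwise p = 4, which is the Robbins–Monro rule. Every integer p ≥ 3 occurs, and we find the infimum of the product of probing amplitude and measurement sensitivity that it requires. For the sinusoidal systems and for those constructed here, the same conditions are exact for semi-global convergence on smooth convex costs.**

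## I. Introduction

Extremum seeking minimizes an unknown cost by feeding its measured values into oscillating inputs. In the Lie bracket approach [1]–[3], the closed loop approximates a gradient flow, and a constant gain generally leaves a residual oscillation. Decreasing step sizes and time-varying gains can remove this oscillation, see, e.g., [4]–[6]. These results give sufficient conditions and assume a unique minimizer. Sets of minimizers are covered by results on practical or partial stability [1], [7], which do not decide whether a trajectory has a limit.

Grushkovskaya and Ebenbauer [6] multiply the right-hand side of a sinusoidal extremum seeking system by a decreasing gain $\gamma(t)$. For a monotone gain, their convergence conditions are the case $p=3$ of

$$\int_0^\infty\gamma^2(t)\,dt=\infty,\qquad \int_0^\infty\gamma^p(t)\,dt<\infty. \tag{$R_p$}$$

The step size of the underlying gradient flow is $\gamma^2$, so the Robbins–Monro rule [8] corresponds to $(R_4)$. The difference between the two rules is noted in [6]. This raises a question: is there a correct exponent, and what determines it?

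The main contribution of this paper is an answer for costs whose minimizers need not be isolated. Along a manifold of minimizers, the gradient does not oppose the error of the Lie bracket approximation. We show that the resulting drift assigns to each smooth periodic algorithm one finite exponent $p$, for which $(R_p)$ is necessary and sufficient in the sense of Definition 1 below. The exponent 3 of [6] is exact for the inputs used there and is caused by their 1:2 resonance. Non-resonant sinusoids give exactly $(R_4)$. Every larger exponent is attained by other inputs, at a price that we compute. No algorithm of this class can dispense with the second condition in $(R_p)$. To our knowledge, neither this classification nor this obstruction has been established before.

Several ingredients have predecessors. With step $\gamma^2$ and probing radius $\gamma$, the second part of $(R_3)$ is a summability condition of Kiefer and Wolfowitz [9]. Sufficient conditions for convergence of stochastic gradient methods to non-isolated minimizers are given in [10], and motion toward flat minimizers is studied in [11], [12]. Non-resonance conditions and higher-order averaging are familiar in extremum seeking [13], [14]. Higher-order difference formulas were introduced into stochastic approximation in [15]. Our input design combines classical extremal properties of Chebyshev polynomials [16] with steering in nilpotent groups [17].

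*Notations:* $\mathbb R^+=[0,\infty)$; $e_j$ is the $j$-th unit vector; $B_\delta(x)$ is the open ball of radius $\delta$ about $x$; $\langle g\rangle=\int_0^1g(t)\,dt$; $\Phi_t$ is the flow of $\dot x=-\nabla J(x)$; $\mathrm{ad}_YX=[Y,X]$. The letter $C$ denotes positive constants that may change from line to line.

## II. Main results

### A. Problem statement and extremum seeking algorithm

Let $n\ge2$, let $D\subseteq\mathbb R^n$ be open, and let $J\in C^\infty(D)$. Consider

$$\dot x=\frac{\gamma(t)}{\sqrt\varepsilon}\,f\Big(\frac t\varepsilon,J(x)\Big),\qquad\varepsilon>0. \tag{1}$$

A *step-size rule* is a continuous nonincreasing function $\gamma:\mathbb R^+\to(0,\infty)$.

*Assumption 1 (Properties of f):* The map $f\in C^\infty(\mathbb R^2;\mathbb R^n)$ is 1-periodic in its first argument. With $U(t,z)=\int_0^tf(s,z)\,ds$,

$$\langle f\rangle=0,\qquad\langle\partial_zf\,U^\top\rangle=-I\qquad\text{for all }z\in\mathbb R. \tag{2}$$

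Condition (2) says that the Lie bracket system of (1) is $\dot x=-\gamma^2\nabla J(x)$. The usual algorithms have the form

$$f_j(t,z)=F_1(z)u_{1j}(t)+F_2(z)u_{2j}(t),\qquad F_1F_2'-F_2F_1'=-1, \tag{3}$$

for example with $(F_1,F_2)=(z,1)$ or $(\sin z,\cos z)$. For smooth $F_1,F_2$, Assumption 1 holds with the inputs

$$u_{1j}=2\sqrt{\pi\omega_j}\cos2\pi\omega_jt,\qquad u_{2j}=2\sqrt{\pi\omega_j}\sin2\pi\omega_jt, \tag{4}$$

where $\omega_1,\dots,\omega_n$ are distinct positive integers. The choice in [6] is $\omega_j=j$.

We call $x^*\in D$ a *regular minimizer* if, for some $\mu>0$ and all $x$ near $x^*$, the Polyak–Łojasiewicz inequality holds:

$$0\le2\mu\,(J(x)-J(x^*))\le\|\nabla J(x)\|^2. \tag{5}$$

Examples are nondegenerate minimizers and the solutions of underdetermined least-squares problems with a Jacobian of full row rank.

*Definition 1:* A step-size rule is *admissible* for $f$ if the following holds for every smooth $J$, every regular minimizer $x^*$, and every $\rho>0$. There are $\delta,\hat\varepsilon>0$ such that each solution of (1) with $\varepsilon\in(0,\hat\varepsilon)$, $t_0\ge0$, and $x(t_0)\in B_\delta(x^*)$ remains in $B_\rho(x^*)$ for all $t\ge t_0$ and tends to a point $x^\infty$ with $J(x^\infty)=J(x^*)$.

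This is a version of semistability [18], the counterpart of asymptotic stability for a continuum of equilibria.

### B. Convergence properties

**Theorem 1:** *Let $n\ge2$ and let Assumption 1 hold. There is a unique integer $p=p(f)\ge3$ such that a step-size rule is admissible if and only if it satisfies $(R_p)$.*

*Moreover, there are a smooth cost and a ball $B$ centered at one of its regular minimizers with the following property. If $\gamma(t)\to0$ and $\int_0^\infty\gamma^p\,dt=\infty$, then for every $\varepsilon>0$ no solution of (1) remains in $B$ for all large $t$.*

We call $p(f)$ the *critical exponent* of $f$.

*Corollary 1:* The rule $\gamma=(1+t)^{-\kappa}$, $\kappa>0$, is admissible if and only if $1/p(f)<\kappa\le1/2$. The rule $\gamma=1/\ln(2+t)$ is admissible for no $f$ satisfying Assumption 1.

**Theorem 2:** *Let $n\ge2$ and let $f$ be given by (3), (4) with smooth $F_1,F_2$. Then $p(f)=3$ if $\omega_i+\omega_j=\omega_l$ for some $i,j,l$, where $i=j$ is allowed. Otherwise $p(f)=4$.*

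Thus the rule of [6] is exact for $\omega_j=j$, and the Robbins–Monro rule is exact for $\omega_j=2j-1$.

A larger exponent permits a more slowly decaying gain, and hence a faster Lie bracket system. To state its price, define

$$W_j=U_j+\tfrac12\langle\partial_zf_j\,U_j^2\rangle,\qquad E_j(z)=\max_t|W_j(t,z)|\cdot\langle|\partial_zf_j(\cdot,z)|\rangle. \tag{6}$$

By (2), $W_j$ is the unique $t$-primitive of $f_j$ with $\langle\partial_zf_jW_j^2\rangle=0$. The first factor of $E_j$ is the amplitude of the probing motion in the $j$-th coordinate. The second is the worst-case sensitivity of the update over one period to a small measurement error. Let $d_p$ be the largest odd integer not exceeding $p-2$.

**Theorem 3:** *Let $n\ge2$.*

*(i) Under Assumption 1, $E_j(z)\ge d_{p(f)}$ for all $j$ and $z$. In particular, $p(f)\le E_j(z)+3$.*

*(ii) Let $p\ge3$ be an integer and let $\eta,\bar z>0$. There are smooth 1-periodic inputs for which (3) with $(F_1,F_2)=(z,1)$ satisfies Assumption 1, has $p(f)=p$, and has $E_j(z)\le d_p+\eta$ for all $j$ and $|z|\le\bar z$.*

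The next result is semi-global and does not need (5).

**Theorem 4:** *Let $f$ be as in Theorem 2, or as constructed in the proof of Theorem 3(ii). A step-size rule satisfies $(R_{p(f)})$ if and only if the following holds. For every convex $J\in C^\infty(\mathbb R^n)$ that attains its minimum and every $\delta>0$, there is an $\hat\varepsilon>0$ such that each solution of (1) with $\varepsilon\in(0,\hat\varepsilon)$, $t_0\ge0$, and $x(t_0)\in B_\delta(0)$ converges to a minimizer.*

*Remark 1:* Necessity refers to a whole class of costs, as is appropriate when the cost is unknown. An individual cost, such as one with an isolated minimizer, may tolerate more rules. However, by Lemma 1 and step e) below, the failure of $\gamma=1/\ln(2+t)$ persists for polynomial costs that are convex near the minimizer and have any prescribed value there.

*Remark 2:* We assume more smoothness than [6]. In particular, Assumption 1 excludes the nonsmooth generating functions of [3] that vanish at a known optimal value. We do not claim Theorem 4 for every $f$ satisfying Assumption 1.

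### C. Proof of Theorem 1

Steps a)–e) attach a drift order to each regular minimizer and show that it decides convergence. Step f) shows that this order cannot be infinite for all costs.

*a) Representation of solutions:* Let $P_a$ be the map from time 0 to time 1 of $\dot x=af(t,J(x))$. It is smooth in $(x,a)$ near $a=0$. Inserting $x(t)=x+aU(t,J(x))+O(a^2)$ into the integral equation and using (2), we obtain

$$P_a(x)=x+a^2V(x,a),\qquad V(x,0)=-\nabla J(x), \tag{7}$$

with $V$ smooth. For a solution of (1), put

$$x^k=x(k\varepsilon),\qquad a_k=\sqrt\varepsilon\,\gamma(k\varepsilon),\qquad\Delta_k=a_k-a_{k+1}\ge0.$$

In the time $t/\varepsilon$, the gain on $[k,k+1]$ differs from $a_k$ by at most $\Delta_k$. By Gronwall's inequality,

$$x^{k+1}=P_{a_k}(x^k)+O(\Delta_k),\qquad\sup_{0\le t-k\varepsilon\le\varepsilon}\|x(t)-x^k\|=O(a_k), \tag{8}$$

uniformly for $x^k$ in a compact subset of $D$ and small $a_k$. Similarly, the displacement between $t_0$ and the next sampling time is $O(a_0)$. Monotonicity of $\gamma$ gives $\sum_{i\ge k}\Delta_i\le a_k$ and, for $q\ge2$,

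$$\varepsilon^{q/2-1}\int_0^\infty\gamma^q\,dt\le\sum_{k\ge0}a_k^q\le a_0^q+\varepsilon^{q/2-1}\int_0^\infty\gamma^q\,dt. \tag{9}$$

*b) Reduction to the set of minimizers:* Let $x^*=0$ be a regular minimizer. Put $H=\nabla^2J(0)$ and $T=\ker H$, and write $x=y+v$ with $y\in T$, $v\in T^\perp$. Since $D_xV(0,0)=-H$, the implicit function theorem gives a smooth map $h(y,a)\in T^\perp$ such that

$$b(y,a):=V(y+h(y,a),a)\in T,\qquad h(0,0)=0,\qquad\partial_yh(0,0)=0.$$

The points $y+h(y,0)$ are minimizers for small $y$. This is known [19], and we include the short argument. The function $g(y)=J(y+h(y,0))-J(0)$ satisfies $\nabla g(y)=\nabla J(y+h(y,0))=-b(y,0)$ and $\nabla^2g(0)=0$. Near 0 we have $\|\nabla^2g\|\le\mu/2$, so (5) gives

$$0\le g\big(y-\tfrac2\mu\nabla g(y)\big)\le g(y)-\tfrac1\mu\|\nabla g(y)\|^2\le-g(y)\le0.$$

Hence $g$ and $b(\cdot,0)$ vanish near 0.

Define the *drift order* $q=q(J,x^*)$ as the least integer $q\ge3$ for which the germ of $\partial_a^{q-2}b(\cdot,0)$ at 0 is nonzero. Put $q=\infty$ if there is none. For every integer $p$ with $3\le p\le q$, we have $b=O(a^{p-2})$ near $y=0$. If $q<\infty$, then

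$$b(y,a)=a^{q-2}\big(\beta(y)+O(a)\big), \tag{10}$$

where $\beta$ is smooth and is nonzero at points arbitrarily close to 0. Let

$$p(f)=\min q(J,x^*),$$

the minimum being over all smooth costs and all their regular minimizers.

*c) Estimates near the set of minimizers:* Let $\lambda$ be the least positive eigenvalue of $H$, with $\lambda=1$ if $H=0$. Put $\theta=\min\{\lambda,1\}/4$. Choose $\bar a>0$ and a small product $\Omega$ of balls in $T$ and $T^\perp$ such that, for $x=y+v\in\Omega$ and $0\le a\le\bar a$,

$$y+h(y,a)\in\Omega,\quad\|D_xV+H\|\le\theta,\quad\|\partial_yh\|\le\theta,\quad a^2\|H\|\le1.$$

For $w=v-h(y,a)$, the mean value inequality yields

$$\|V(x,a)-b(y,a)+Hw\|\le\theta\|w\|. \tag{11}$$

Suppose that $x^{k_0},\dots,x^K\in\Omega$ and $a_{k_0}\le\bar a$. Put

$$w^k=v^k-h(y^k,a_k),\qquad b^k=b(y^k,a_k),\qquad R^k=y^{k+1}-y^k-a_k^2b^k.$$

Projecting (8) onto $T$ and $T^\perp$ and using (11), we get

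$$\begin{aligned}\|R^k\|&\le\theta a_k^2\|w^k\|+C\Delta_k,\\ \|w^{k+1}\|&\le\big(1-(\lambda-\theta)a_k^2\big)\|w^k\|+\theta\|y^{k+1}-y^k\|+C\Delta_k\\&\le(1-\theta a_k^2)\|w^k\|+\theta a_k^2\|b^k\|+C\Delta_k.\end{aligned}$$

The last line uses $\lambda-\theta-\theta^2\ge\theta$. Summation over $k_0\le k<K$ gives

$$\max\Big\{\theta\sum a_k^2\|w^k\|,\ \sum\|R^k\|\Big\}\le\|w^{k_0}\|+Ca_{k_0}+\frac14\sum a_k^2\|b^k\|. \tag{12}$$

*d) Convergence of the solutions:* Let $(R_p)$ hold with $3\le p\le q$, and take $\Omega$ so small that $\|b\|\le Ca^{p-2}$ on it. Since $\|w^{k_0}\|\le C(\|x^{k_0}\|+a_{k_0})$, relations (8), (11), and (12) imply

$$\sum_{k=k_0}^{K-1}\|x^{k+1}-x^k\|\le C\Big(\|x^{k_0}\|+a_{k_0}+\sum_{k\ge k_0}a_k^p\Big). \tag{13}$$

Take $k_0=\lceil t_0/\varepsilon\rceil$. By (9), the right-hand side is at most $C(\delta+\sqrt\varepsilon)$, independently of $K$ and $t_0$. For small $\delta$ and $\varepsilon$, this bound and (8) put $x^{K+1}$ in $\Omega$. By induction, (13) holds for all $K$, and the solution remains in $B_\rho(0)$.

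By (13), $x^k$ converges. Since $a_k\to0$, so do $x(t)$ and $w^k$. Now $\sum a_k^2\|w^k\|<\infty$ and $\sum a_k^2=\infty$, so $w^k\to0$. The limit of $x(t)$ therefore has the form $y+h(y,0)$, and $J$ equals $J(0)$ there.

*e) Necessity of the conditions:* Let $q<\infty$. Choose a small $y^\circ$ with $\beta(y^\circ)\ne0$, and put $e=\beta(y^\circ)/\|\beta(y^\circ)\|$. The point $x^\circ=y^\circ+h(y^\circ,0)$ is a regular minimizer. By (10), there are a ball $B\subset\Omega$ about $x^\circ$ and an $a^\circ\in(0,\bar a)$ such that

$$e^\top b\ge\tfrac12\|b\|,\qquad\|b\|\ge\tfrac12\|\beta(y^\circ)\|\,a^{q-2}\qquad(x\in B,\ 0<a<a^\circ).$$

Suppose that $\int_0^\infty\gamma^q\,dt=\infty$, that $\lim a_k<a^\circ$, and that a solution stays in $B$ for all large $t$. For large $k_0$, estimate (12) gives

$$e^\top(y^K-y^{k_0})\ge\frac14\sum_{k=k_0}^{K-1}a_k^2\|b^k\|-\|w^{k_0}\|-Ca_{k_0}.$$

By (9), the right-hand side tends to infinity with $K$, a contradiction. The condition $\lim a_k<a^\circ$ holds for all small $\varepsilon$, so $\gamma$ is not admissible. If $\gamma\to0$, it holds for every $\varepsilon$.

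Next, suppose that $\int_0^\infty\gamma^2\,dt<\infty$, and take $J=\|x\|^2/2$. Fix any $\varepsilon$ and any nonzero initial point, and start at $t_0=k_0\varepsilon$ with $k_0$ large. By (7) and (8), the total displacement of the samples is $O(a_{k_0}+\sum_{k\ge k_0}a_k^2)$. This tends to zero as $k_0\to\infty$, so for large $k_0$ the solution does not converge to 0.

*f) Finiteness of the exponent:* For fixed $z$, define the vector-valued polynomials

$$M_i(\xi)=\langle\partial_zf\,(\xi^\top W)^i\rangle,\qquad\xi\in\mathbb R^n.$$

By (2), $M_0=0$ and $M_1(\xi)=-\xi$.

**Lemma 1:** *For every $z$ there is a least $\ell\ge2$ with $M_\ell\not\equiv0$, and $d_{\ell+1}\le E_j(z)$ for all $j$. There is a polynomial $J$, convex near its regular minimizer 0, with $J(0)=z$ and $\partial_a^{\ell-1}b(0,0)\ne0$. In particular, $p(f)\le\ell+1$.*

*Suppose in addition that*

$$M_\ell(\nu)\notin\mathbb R\nu\quad\text{for some unit vector }\nu, \tag{14}$$

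*which always holds if $\ell=2$. Then $J$ can be chosen as a strictly convex function of $\nu^\top x$ alone.*

*Proof:* Let $d$ be odd, and suppose that $M_i\equiv0$ for $2\le i\le d$. Then $\langle\partial_zf_j\,g(W_j)\rangle=-g'(0)$ for all polynomials $g$ of degree at most $d$. Take $g(s)=T_d(s/\max_t|W_j|)$, where $T_d$ is the Chebyshev polynomial. Since $|T_d|\le1$ on $[-1,1]$ and $|T_d'(0)|=d$, we obtain $d\le E_j(z)$. Thus $\ell$ exists, and the choice $d=d_{\ell+1}\le\ell-1$ proves the first assertion.

Now let $J=z+\eta Q$ with $\eta>0$, where $Q$ is a polynomial with a regular minimizer at 0 and $Q(0)=0$. For $\eta=0$, the map $P_a$ is the identity. Hence $V=\eta\hat V$ with $\hat V(x,a,\eta)$ smooth and $\hat V(x,0,\eta)=-\nabla Q(x)$.

The vector $U-W$ does not depend on $t$. Put $\tilde x=x+a(U-W)$. Differentiating the differential equation with respect to $\eta$ at $\eta=0$ gives

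$$\begin{aligned}\hat V(x,a,0)&=a^{-1}\langle\partial_zf\;Q(\tilde x+aW)\rangle\\&=-\nabla Q(\tilde x)+\frac{a^{\ell-1}}{\ell!}M_\ell(\nabla)Q(\tilde x)+O(a^\ell).\end{aligned} \tag{15}$$

The reduction of step b), applied to $\hat V$, gives a function $\hat b(y,a,\eta)$ that is smooth also at $\eta=0$ and satisfies $b=\eta\hat b$. By continuity in $\eta$, it suffices to choose $Q$ with $\partial_a^{\ell-1}\hat b(0,0,0)\ne0$. The vector $\hat b(0,a,0)$ is the value of (15) at a point $\tilde x=O(a)$ at which the $T^\perp$-component of (15) vanishes.

*Case 1: (14) holds.* Choose $\tau\perp\nu$ with $\tau^\top M_\ell(\nu)\ne0$. Put $s=\nu^\top x$ and

$$Q=s^2/2+\ell^{-2}s^\ell+s^{2\ell}.$$

As a function of $s$, it satisfies $Q''>0$ and $Q^{(\ell)}(0)>0$. Since $\tau^\top\nabla Q\equiv0$,

$$\tau^\top\hat b(0,a,0)=\frac{a^{\ell-1}}{\ell!}\,\tau^\top M_\ell(\nu)\,Q^{(\ell)}(0)+O(a^\ell),$$

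as required.

*Case 2: (14) fails.* Then $\xi_iM_{\ell,j}=\xi_jM_{\ell,i}$ for all $i,j$. Hence $M_\ell(\xi)=\chi(\xi)\xi$ with a nonzero homogeneous polynomial $\chi$ of degree $\ell-1$. If $\ell=2$, then $\chi$ is linear and $\chi(e_j)=\langle\partial_zf_jW_j^2\rangle=0$ for all $j$, which is impossible. So $\ell\ge3$.

Choose orthonormal $\nu,\tau$ with $\chi(\nu)\ne0$. Put $s=\nu^\top x$, $r=\tau^\top x$, and

$$Q=s^2/2+rs^{\ell-1}+\ell^2r^2s^{2\ell-4}.$$

Near 0, $Q=s^2(1/2+O(r))$ and $Q_s=s(1+O(r))$. Thus 0 is a regular minimizer with $T=\nu^\perp$. Convexity near 0 follows from

$$Q_{ss}=1+O(r),\qquad Q_{rs}=(\ell-1+O(r))s^{\ell-2},\qquad Q_{rr}=2\ell^2s^{2\ell-4}.$$

Vanishing of the $\nu$-component of (15) gives $s=O(a^{\ell-1})$ at $\tilde x$. Therefore $Q_r(\tilde x)=O(s^2)=O(a^\ell)$. Also,

$$\tau^\top M_\ell(\nabla)Q(0)=\chi(\nabla)Q_r(0)=(\ell-1)!\,\chi(\nu).$$

Hence $\tau^\top\hat b(0,a,0)=\ell^{-1}\chi(\nu)a^{\ell-1}+O(a^\ell)$. ∎

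By Lemma 1, $p(f)$ is finite. Step d) proves sufficiency of $(R_{p(f)})$. Step e), applied to a minimizer with $q=p(f)$, proves necessity and the last assertion of the theorem. The exponent is unique because $(1+t)^{-1/p}$ violates $(R_p)$ and satisfies $(R_{p'})$ for all $p'>p$. ∎

### D. Proof of Theorem 2

We say that $f$ has *accuracy* $p$ if, for every smooth $J$, there is a map $\Psi_a(x)$, smooth in $(x,a)$ and with $\Psi_0=\mathrm{id}$, such that

$$P_a\circ\Psi_a=\Psi_a\circ\Phi_{a^2}+O(a^p) \tag{16}$$

uniformly on compact sets. By (7), every $f$ has accuracy 3.

**Lemma 2:** *If $f$ has accuracy $p$, then $p(f)\ge p$.*

*Proof:* Suppose that some regular minimizer has $q<p$, and take $x^\circ$ as in step e). Since $\Phi_t$ fixes $x^\circ$, relation (16) gives $V(\Psi_a(x^\circ),a)=O(a^{p-2})$. Apply (11) at $\Psi_a(x^\circ)$. Its $T^\perp$-component gives $w=O(a^{p-2})$, and then $b(y,a)=O(a^{p-2})$. Since $y\to y^\circ$ as $a\to0$, this contradicts (10). ∎

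*a) Moments of the inputs:* Put $\zeta=F_1-\mathrm iF_2$, which never vanishes. For (3), (4),

$$f_j=2\sqrt{\pi\omega_j}\,\mathrm{Re}\big(\zeta e^{2\pi\mathrm i\omega_jt}\big),\qquad W_j=\frac{\mathrm{Im}\big(\zeta e^{2\pi\mathrm i\omega_jt}\big)}{\sqrt{\pi\omega_j}}.$$

A mean $\langle\partial_zf_iW_jW_l\rangle$ vanishes unless one of its three frequencies is the sum of the other two. If $\omega_i+\omega_j=\omega_l$, the identity $2\,\mathrm{Im}A\,\mathrm{Im}B=\mathrm{Re}(\bar AB-AB)$ gives

$$\langle\partial_zf_iW_jW_l\rangle=\frac{\omega_i\alpha_1}{2\sqrt{\pi\omega_i\omega_j\omega_l}},\qquad\langle\partial_zf_lW_iW_j\rangle=\frac{-\omega_l\alpha_2}{2\sqrt{\pi\omega_i\omega_j\omega_l}}, \tag{17}$$

where $\alpha_1=|\zeta|^2F_1'$ and $\alpha_2=\mathrm{Re}(\zeta^2\bar\zeta')$.

*b) Resonant frequencies:* If $\alpha_1\equiv0$, then $F_1'\equiv0$ and $F_1F_2'=-1$, so $\alpha_2=-2F_2\not\equiv0$. By (17), a resonance therefore implies $M_2\not\equiv0$ for some $z$. Lemma 1 gives $p(f)=3$, and (14) holds.

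*c) Non-resonant frequencies:* Now $M_2\equiv0$. Let $A>0$ be the amplitude of $W_1$. Using $\langle\partial_zf_jW_j\rangle=-1$ and $\omega_1\ne\omega_2$, we find

$$\langle\partial_zf_1W_1^3\rangle=-\tfrac34A^2,\qquad3\langle\partial_zf_2W_2W_1^2\rangle=-\tfrac32A^2.$$

These are the coefficients of $\xi_1^3$ in $M_{3,1}$ and of $\xi_1^2\xi_2$ in $M_{3,2}$. They would be equal if $M_3(\xi)=\chi(\xi)\xi$. Hence $\ell=3$, condition (14) holds, and $p(f)\le4$.

For the reverse inequality, put $g(t,x)=f(t,J(x))$ and let $D$ denote differentiation in $x$. Define periodic functions $G_1,G_2,G_3$ of zero mean by

$$\begin{aligned}\partial_tG_1&=g,\\ \partial_tG_2&=Dg\,G_1+\nabla J,\\ \partial_tG_3&=Dg\,G_2+\tfrac12D^2g[G_1,G_1]+DG_1\nabla J.\end{aligned}$$

The first two right-hand sides have zero mean by (2). The third contains only frequencies $\pm\omega_i\pm\omega_j\pm\omega_l$, none of which is zero.

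If $\dot\xi=-a^2\nabla J(\xi)$, then $\psi=\xi+\sum_{i=1}^3a^iG_i(t,\xi)$ satisfies $\dot\psi=ag(t,\psi)+O(a^4)$. Gronwall's inequality gives (16) with $p=4$ and $\Psi_a=\mathrm{id}+\sum_ia^iG_i(0,\cdot)$. Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3

Part (i) follows from Lemma 1, since $p(f)-3\le d_{p(f)}\le d_{\ell+1}\le E_j(z)$. To prove (ii), put $d=d_p$.

*a) A differentiation formula:* Bernstein's inequality [16] gives $|g'(0)|\le d\max_{[-1,1]}|g|$ for polynomials of degree at most $d$. Applied to the odd part of $g$, it gives the same bound for degree $d+1$. On this finite-dimensional space, the functionals of norm at most one form the convex hull of the functionals $g\mapsto\pm g(r)$, $|r|\le1$. Hence there are finitely many $r_i\in[-1,1]$ and $\lambda_i\in\mathbb R$ with

$$\sum_i|\lambda_i|\le d,\qquad\sum_i\lambda_ig(r_i)=-g'(0)\quad(\deg g\le d+1). \tag{18}$$

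*b) Construction of the inputs:* Attach noncommuting letters $X_j,Y_j$ to the inputs $u_{1j},u_{2j}$, and discard words of length greater than $p$. The *signature* of the inputs is

$$S=1+\sum_{i=1}^p\sum_{Z_1,\dots,Z_i}\Big(\int_{0<t_1<\dots<t_i<1}u_{Z_1}(t_1)\cdots u_{Z_i}(t_i)\,dt\Big)Z_1\cdots Z_i,$$

where $Z_1,\dots,Z_i$ range over the letters. We use two standard facts [20, Ch. 7], [21, Ch. 2].

- If the inputs with letters $Z_1,\dots,Z_N$ act one after another, with integrals $c_1,\dots,c_N$, then $S=e^{c_1Z_1}\cdots e^{c_NZ_N}$.
- By the Chow–Rashevskii theorem, every element of the free nilpotent group $\{e^\Lambda:\Lambda\text{ a Lie polynomial}\}$ is such a product. Moreover, $\sum|c_i|$ can be chosen to tend to zero as the element tends to 1.

For $m\in\mathbb N$, define

$$\Lambda=\sum_{j,i}\lambda_ie^{r_i\mathrm{ad}_{Y_j}}X_j,\qquad\Lambda_m=\Lambda+\frac1m\mathrm{ad}_{Y_1}^{p-1}X_2,$$

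$$\Gamma_m=\Big(\prod_{j,i}e^{r_iY_j}e^{\lambda_iX_j/m}e^{-r_iY_j}\Big)^m.$$

Each triple product equals $\exp(m^{-1}\lambda_ie^{r_i\mathrm{ad}_{Y_j}}X_j)$. The Lie product formula gives $\Gamma_m\to e^\Lambda$, so $\Gamma_m^{-1}e^{\Lambda_m}\to1$. We can therefore append to $\Gamma_m$ factors with $\sum|c_i|=o(1)$ so that the whole product equals $e^{\Lambda_m}$.

Realize the factors by smooth pulses of constant sign on consecutive disjoint subintervals of $(0,1)$, and extend periodically. The resulting inputs have $S=e^{\Lambda_m}$. By (18),

$$\Lambda=\sum_j[X_j,Y_j]+(\text{words of length at least }d+3),\qquad d+3\ge\max\{p,4\}. \tag{19}$$

*c) The critical exponent:* The terms of $S$ of lengths one and two are $0$ and $\sum_j[X_j,Y_j]$. This gives (2).

The Chen–Fliess expansion of $P_a$ is obtained from $S$ by substituting the operators $aJ\partial_j$ for $X_j$ and $a\partial_j$ for $Y_j$, and applying the result to the identity map. Under this substitution, $\sum_j[X_j,Y_j]$ becomes differentiation along $-a^2\nabla J$. Hence $P_a=\Phi_{a^2}+O(a^p)$ by (19), and $p(f)\ge p$ by Lemma 2.

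The mean $\langle\partial_zf_jU_j^2\rangle$ is a linear combination of coefficients of $S$ at words of length three in $X_j,Y_j$ alone. These vanish, so $W_j=U_j=zU_{1j}+U_{2j}$, where $U_{ij}(t)=\int_0^tu_{ij}\,ds$.

Every word of $\Lambda_m$ contains exactly one $X$-letter. Thus $Y_1^{p-1}X_2$ has the same coefficient in $e^{\Lambda_m}$ as in $\Lambda_m$, namely $1/m$. At $z=0$ this gives

$$e_2^\top M_{p-1}(e_1)=\langle u_{12}U_{21}^{p-1}\rangle=(p-1)!/m\ne0.$$

So $\ell\le p-1$, and Lemma 1 yields $p\le p(f)\le\ell+1\le p$. Hence $p(f)=p$ and $\ell=p-1$, and (14) holds.

*d) Estimate of $E_j$:* By (18), $\sum_i\lambda_i=0$, so $U_{1j}$ returns to zero after each of the $m$ blocks of $\Gamma_m$. As $m\to\infty$,

$$\langle|u_{1j}|\rangle\le d+o(1),\qquad|U_{1j}|\le d/m+o(1),\qquad|U_{2j}|\le1+o(1).$$

Therefore $E_j(z)\le d+o(1)$ uniformly for $|z|\le\bar z$, and it remains to take $m$ large. ∎

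### F. Proof of Theorem 4

Sections II-D and II-E show that each $f$ under consideration has accuracy $p=p(f)$. They also show that, for some $z$, we have $\ell=p-1$ and (14) holds.

Assume $(R_p)$, and fix a minimizer $x^*$. For convex $J$, the maps $\Phi_t$, $t\ge0$, are nonexpansive, and every trajectory of $\Phi$ converges to a minimizer [22]. For small $a$, the map $\Psi_a$ has an inverse, smooth in $(x,a)$, on any prescribed ball. Put $\xi^k=\Psi_{a_k}^{-1}(x^k)$ and $r=\delta+\|x^*\|+1$. As long as $\xi^k\in B_r(x^*)$, relations (8) and (16) give

$$\xi^{k+1}=\Phi_{a_k^2}(\xi^k)+O(a_k^p+\Delta_k).$$

By nonexpansiveness,

$$\big\|\xi^K-\Phi_{a_k^2+\dots+a_{K-1}^2}(\xi^k)\big\|\le\rho_k:=C\Big(a_k+\sum_{i\ge k}a_i^p\Big).$$

Since $\rho_0=O(\sqrt\varepsilon)$ and $\Phi_t$ fixes $x^*$, induction shows that $\xi^K$ stays in $B_r(x^*)$ for small $\varepsilon$.

Let $\bar x^k=\lim_{t\to\infty}\Phi_t(\xi^k)$, which is a minimizer. Since $\sum a_i^2=\infty$, we obtain $\limsup_K\|\xi^K-\bar x^k\|\le\rho_k$ for every $k$. As $\rho_k\to0$, the sequence $\xi^K$ is Cauchy and its limit is a minimizer. By (8), $x(t)$ has the same limit.

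Conversely, if $\int_0^\infty\gamma^2\,dt<\infty$, use the cost $\|x\|^2/2$ as in step e). If $\int_0^\infty\gamma^p\,dt=\infty$, use the convex cost from Case 1 of Lemma 1. It has $q=p$ and $\beta(0)\ne0$. By step e) with $y^\circ=0$, no solution converges to 0 when $\varepsilon$ is small. The set of minimizers is $\nu^\perp$, and (1) is invariant under translations along this set. Hence no solution converges to any minimizer. ∎

## III. Examples

The drift of order three has a closed form. Let 0 be a regular minimizer, let $z=J(0)$, and let $\Pi$ be the orthogonal projection onto $\ker H$. The solution of $\dot x=af(t,J(x))$ from 0 is $aU(t,z)+O(a^3)$, so

$$\partial_aV(0,0)=\tfrac12\langle\partial_zf\,U^\top HU\rangle=\tfrac12\langle\partial_zf\,W^\top HW\rangle-H(U-W).$$

Since $\Pi H=0$,

$$\partial_ab(0,0)=\tfrac12\Pi\langle\partial_zf\,W^\top HW\rangle. \tag{20}$$

In both examples, $f$ is given by (3), (4), and $\gamma=(1+t)^{-\kappa}$ with $0<\kappa\le1/2$.

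*Example 1 (A redundant variable):* Take the cost and generating functions simulated in [6], and add a variable on which the cost does not depend:

$$J=x_1^2/2\ \text{ on }\mathbb R^2,\qquad(F_1,F_2)=(\sin z,\cos z),\qquad\omega=(1,2).$$

By (17) and (20), $\partial_ab(0,0)=e_2/(2\sqrt{2\pi})$ at every minimizer. By step e), if $\kappa\le1/3$, no solution converges to a minimizer, whatever the value of $\varepsilon$. For $\omega=(1,3)$, Theorem 4 gives semi-global convergence for every $\kappa\in(1/4,1/2]$.

*Example 2 (Bounded solutions without a limit):* Let $n=3$, $(F_1,F_2)=(z,1)$, $\omega=(1,2,3)$, and

$$J=2+\tfrac12s^2+\tfrac12(x_1+s)^2,\qquad s=\tfrac12(x_2^2+x_3^2-1).$$

The minimizers form the circle of points $\nu=(0,\cos\phi,\sin\phi)$. The map $x\mapsto(s,x_1+s)$ has rank two there, so (5) holds on a compact sublevel set around the circle.

On this set, (7) and (8) show that $\psi_k=J(x^k)-2$ satisfies

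$$\psi_{k+1}\le(1-2\mu a_k^2)\psi_k+C(a_k^3+\Delta_k).$$

With this $C$, the sequence $\tilde\psi_k=\psi_k-Ca_k/(2\mu)$ obeys

$$\tilde\psi_{k+1}\le(1-2\mu a_k^2)\tilde\psi_k+O(\Delta_k).$$

Since $\sum\Delta_k\le a_0$ and $\sum a_k^2=\infty$, solutions with small $\varepsilon$ that start near the circle remain near it, and $J(x(t))\to2$.

At the point $\nu$, the Hessian is $H=\nu\nu^\top+(e_1+\nu)(e_1+\nu)^\top$. Its kernel is spanned by $\tau=(0,\sin\phi,-\cos\phi)$. For $z=2$ we have $\alpha_1=5$ and $\alpha_2=3$. By (17) and (20),

$$\tau^\top\partial_ab(0,0)=\frac{10\sin^2\phi+9\cos^2\phi-3\sqrt3\sin\phi}{2\sqrt{6\pi}}\ge\frac{9-3\sqrt3}{2\sqrt{6\pi}}>0.$$

Thus step e) applies at every point of the circle. For $\kappa\le1/3$, these solutions are bounded and their cost tends to the optimal value, yet none of them converges. For $\kappa>1/3$, all of them converge, by (13) applied at an accumulation point. With $\omega=(1,3,5)$, the same argument gives convergence for every $\kappa\in(1/4,1/2]$.
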